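# The Size of Linear Programs for Joint Counting Constraints on Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the approach of Nilsson and Ozay to counting problems, subsystems eventually circulate on cycles of a finite abstraction, and a counting constraint takes one inequality per step of the common period. We ask how many inequalities are needed when real auxiliary variables are allowed. For cycles of length at most $n$ we give an exact formulation with at most $e^{(1+o(1))\sqrt n}$ inequalities besides sign constraints, whereas splitting into co-prime groups can require $e^{(1/2+o(1))n}$. For the simple cycles of a two-mode system with $n$ states we prove a matching lower bound, including the constant in the exponent. It holds even if the formulation may be conservative by a factor $1+1/n$. On the same system, formulations of polynomial size must be conservative by a factor $n^{\Omega(1/\log\log n)}$.

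## I. Introduction

Large collections of identical switched systems can be coordinated by keeping track of how many of them occupy each state of a shared abstraction. Nilsson and Ozay [1] use this idea to enforce *counting constraints*, such as a cap on the number of thermostatically controlled loads (TCLs) that are on simultaneously. Their linear program steers the collection onto a set of cycles and verifies the constraints along the resulting periodic motion. Its size is independent of the number of subsystems. It is, however, at least the least common multiple of the cycle lengths.

Two remedies are proposed in [1, Sec. V-D]. The first treats groups of cycles with co-prime lengths separately, which for the lengths $2,\dots,20$ reduces 232,792,560 inequalities to 5,100. When all lengths up to $n$ occur, only the primes above $n/2$ can be split off, and $e^{(1/2+o(1))n}$ inequalities remain. The second remedy adds up the worst cases of the individual lengths. This constraint is small, but it rejects valid solutions.

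In this paper we determine how far *any* linear reformulation can go. In the worst case over cycles of length at most $n$, the number of inequalities needed besides sign constraints is

$$\operatorname{lcm}(1,\dots,\lfloor\sqrt n\rfloor)^{1+o(1)}=e^{(1+o(1))\sqrt n}.$$

The formulation attaining this bound is explicit, and it needs 180 inequalities for the lengths $2,\dots,20$. The lower bounds use no complexity assumption. They concern linear descriptions of the set of valid cycle assignments with real auxiliary variables, and not the cost of finding one valid assignment. The following system serves as a running example.

**Example 1.** A load is reset by one step in mode `on`, and must be reset at least once every $n$ steps. Its states are $0,\dots,n-1$. Mode `off` leads from $q$ to $q+1$ if $q<n-1$, and mode `on` leads from every state to $0$. This *timer system* has one simple cycle of each length $1,\dots,n$, and each has a single `on` transition. We use these $n$ cycles and count the loads in mode `on`.

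The peak of a sum of periodic sequences also arises in inventory staggering [2]. Encoding Boolean variables by residues goes back to Stockmeyer and Meyer [3]. Our formulation combines two known ideas: treating small and large primes differently, as is done for unary automata in [4], and expressing variable elimination by linear inequalities [5].

Our lower bounds use the factorization method of Yannakakis [6] and the quadratic inequalities of Fiorini et al. [7]. The closest earlier result is the bound $1.5^m$ of Kaibel and Weltge [8] for the correlation polytope on $m$ bits. Applied to residues written in binary, it gives an exponent of about $0.58\sqrt n$. To reach the sharp exponent we extend their induction to large alphabets, with a loss of only a factor two per variable. Its robust version uses the information-theoretic method of [9]–[11], with asymmetric conditioning in the spirit of lopsided set disjointness [12]. Two further bounds are obtained by reduction from [13] and [14]. More recent exponential bounds for formulations appear in [15]; we do not use them.

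### A. Overview and Paper Structure

Sections II and III introduce the notation and the problem. Section IV gives the formulation, and Section V the converse results. Section VI treats cycle sets of bounded total length. Numerical sizes are compared in Section VII, and Section VIII concludes. The longer proofs are collected in the appendix.

## II. Notation and Preliminaries

We write $[d]=\{0,\dots,d-1\}$. Let $\Lambda(x)=\operatorname{lcm}(1,\dots,\lfloor x\rfloor)$, and let $\pi(x)$ be the number of primes up to $x$. By the prime number theorem, $\ln\Lambda(x)\sim x$ and $\pi(x)\sim x/\ln x$. Entropy $H$ and mutual information $I$ use natural logarithms.

### A. Cycle Assignments

We follow [1]. Let $\{C_j\}$ be finitely many cycles of a finite transition system, with lengths $\ell_j$ and total length $M=\sum_j\ell_j$. Let $X$ be a set of transitions. An *assignment* $\alpha\in\mathbb R^M$, $\alpha\ge0$, places weight $\alpha_j(i)$ at position $i\in[\ell_j]$ of $C_j$. All weights advance by one position per step. If $e_{j,i}$ is the $i$th transition of $C_j$, the counts at time $s\in\mathbb N$ are

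$$y_j(s)=\sum_{i:\,e_{j,i}\in X}\alpha_j\big((i-s)\bmod \ell_j\big),\qquad y_\alpha(s)=\sum_j y_j(s).$$

The *maximal joint count* is $\max_s y_\alpha(s)$.

We call $C_j$ *regular* if the circulant map $\alpha_j\mapsto(y_j(s))_{s\in[\ell_j]}$ is invertible. For instance, suppose the transitions of $C_j$ in $X$ form one block of length $b\ge1$ with $\gcd(b,\ell_j)=1$, as for a TCL with one `on` interval per cycle. The eigenvalues have absolute values $b$ and $|1-\omega^b|/|1-\omega|$, where $\omega\neq1$ and $\omega^{\ell_j}=1$. Such a cycle is therefore regular.

### B. Nonnegative Rank

The *nonnegative rank* $\operatorname{rk}_+\Phi$ of a nonnegative matrix is the least number of terms in a representation

$$\Phi(a,t)=\sum_w f_w(a)g_w(t),\qquad f_w,g_w\ge0.$$

It does not increase when rows or columns are deleted, or when rows are multiplied by positive numbers.

## III. The Formulation Problem

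For a bound $R>0$, the valid assignments form the set

$$\mathcal K_R=\{\alpha\ge0:\ y_\alpha(s)\le R\text{ for all }s\in\mathbb N\}.$$

**Definition 1.** A **formulation** is a finite system of linear equations and non-strict linear inequalities in $\alpha$ and real auxiliary variables. Its **size** is the number of inequalities. Its **accepted set** $\mathcal K'$ is the projection of its solution set onto $\alpha$. It is **$\rho$-conservative** if

$$\mathcal K_{R/\rho}\subset\mathcal K'\subset\mathcal K_R,$$

and **exact** if this holds with $\rho=1$.

The coefficients may depend arbitrarily on the cycles, on $X$ and on $R$. Since $\mathcal K_R=R\,\mathcal K_1$, the least size does not depend on $R$. Several counting constraints can be imposed by using one formulation for each.

**Problem 1.** Determine the least size of an exact, or $\rho$-conservative, formulation in the worst case over cycles of length at most $n$.

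**Example 1 (continued).** On the cycle of length $\ell$ in the timer system, the count is a permutation of the assignment. Hence the functions $y_\alpha$ are exactly the sums of nonnegative functions with periods at most $n$.

## IV. A Smaller Exact Formulation

Cycles interact only through common factors of their lengths. After the time is fixed modulo a suitable number $D$, the remaining interaction splits over the primes.

Call $D$ *separating* if each reduced length $\ell_j/\gcd(\ell_j,D)$ is $1$ or a prime power. Let $Y_0$ be the sum of the $y_j$ with reduced length $1$. For each prime $p$ that occurs, let $Y_p$ be the sum of the $y_j$ whose reduced length is a positive power of $p$. Let $P_p$ be the least common multiple of the corresponding $\ell_j$, and put $D_p=\gcd(P_p,D)$.

With auxiliary variables $u_p(r)$ for $r\in[D_p]$, consider the system consisting of $\alpha\ge0$ and

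$$Y_p(s)\le u_p(s\bmod D_p)\qquad\text{for all }p\text{ and }s\in[P_p],\tag{1a}$$

$$Y_0(r)+\sum_p u_p(r\bmod D_p)\le R\qquad\text{for all }r\in[D].\tag{1b}$$

**Proposition 1.** If $D$ is separating, then (1) is exact. It has $D+\sum_pP_p$ inequalities besides $\alpha\ge0$.

*Proof.* The number $h_p=P_p/D_p$ is the largest reduced length in the group of $p$, and hence a power of $p$. Fix $r\in[D]$ and write $s=r+Dt$. Then $Y_0(s)=Y_0(r)$, and $Y_p(s)$ depends only on $t\bmod h_p$. By the Chinese remainder theorem these residues can be chosen independently. As $t$ varies, $s\bmod P_p$ runs through all elements of $[P_p]$ congruent to $r$ modulo $D_p$. Thus

$$\max_{s\equiv r\ (\mathrm{mod}\ D)}y_\alpha(s)=Y_0(r)+\sum_p\ \max_{s\equiv r\ (\mathrm{mod}\ D_p)}Y_p(s).$$

The maxima on the right are the least values of $u_p(r\bmod D_p)$ permitted by (1a). ∎

**Theorem 1.** For any cycles of length at most $n$, where $n\ge2$, and any $X$, there is an exact formulation with at most

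$$n^2\Lambda(\sqrt n)=e^{(1+o(1))\sqrt n}$$

inequalities besides $\alpha\ge0$.

*Proof.* In the factorization of $\ell\le n$ into powers of distinct primes, at most one factor exceeds $\sqrt n$. All other factors divide $D=\Lambda(\sqrt n)$, so $D$ is separating. There are fewer than $n$ groups, and $P_p=D_ph_p\le Dn$. ∎

Substituting (1) for the joint count constraint in the program of [1] leaves its feasible prefixes and assignments unchanged, in both the integer and the relaxed version. No integer variables are added.

## V. Converse Results

Table I summarizes the bounds for the timer system.

**Table I. Least size of a formulation for the timer system.**

| Requirement | Size | Source |
|---|---|---|
| Exact | $e^{(1+o(1))\sqrt n}$ | Corollary 1 |
| $(1+1/n)$-conservative | $e^{(1+o(1))\sqrt n}$ | Theorems 1 and 3 |
| Exact on integer assignments, integer $R\ge4n^3$ | $e^{(1+o(1))\sqrt n}$ | Theorem 1, Corollary 2 |
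| $\rho$-conservative, fixed $\rho\ge2$ | at least $\exp(n^{\Omega(1/\ln\rho)})$ | Theorem 4 |

All lower bounds start from the following observation of Yannakakis [6].

**Lemma 1.** If a formulation of size $S$ has accepted set $\emptyset\ne\mathcal K'\subset\mathcal K_R$, then the matrix $R-y_\alpha(s)$, with rows $\alpha\in\mathcal K'$ and columns $s$, has nonnegative rank at most $S+1$.

*Proof.* For each $s$, the inequality $y_\alpha(s)\le R$ holds on the solution set. By Farkas' lemma there are $g_0(s),\dots,g_S(s)\ge0$ such that, on this set,

$$R-y_\alpha(s)=g_0(s)+\sum_{w=1}^S g_w(s)f_w(\alpha,u),$$

where $f_w\ge0$ is the slack of the $w$th inequality. Fix one feasible auxiliary vector $u$ for each $\alpha\in\mathcal K'$. ∎

### A. Exact Formulations

Let $d_1,\dots,d_k\ge2$ be integers. For sets $a_i\subset[d_i]$ and elements $t_i\in[d_i]$, the number of *misses* of the pair $(a,t)$ is

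$$Z(a,t)=|\{i:\ t_i\notin a_i\}|.$$

A product $\mathcal A\times\mathcal T$ of a set of tuples $a$ and a set of tuples $t$ is called *admissible* if it contains no pair with exactly one miss.

**Lemma 2.** An admissible product contains at most $\prod_i2^{d_i}$ pairs with no miss.

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Write $a=(a',b)$ and $t=(t',v)$, where $b$ and $v$ are the last coordinates. For $U\subset[d_k]$ define

$$\mathcal A_U=\{a':(a',b)\in\mathcal A\text{ for some }b\supset U\},$$

$$\mathcal T_U=\{t':(t',v)\in\mathcal T\text{ for some }v\in U\}.$$

A pair in $\mathcal A_U\times\mathcal T_U$ extends to a pair in $\mathcal A\times\mathcal T$ with $v\in U\subset b$, and hence with the same number of misses. So $\mathcal A_U\times\mathcal T_U$ is admissible.

Fix $(a',t')$ with no miss, and put

$$\mathcal B=\{b:(a',b)\in\mathcal A\},\qquad V=\{v:(t',v)\in\mathcal T\}.$$

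The extensions of $(a',t')$ in $\mathcal A\times\mathcal T$ correspond to $\mathcal B\times V$. By admissibility, $V\subset b$ for every $b\in\mathcal B$. To $(b,v)\in\mathcal B\times V$ associate

$$U=(b\setminus V)\cup\{v\}.$$

This map is injective, because $U\cap V=\{v\}$ and $U\cup V=b$. Also $v\in U\subset b$, so $(a',t')\in\mathcal A_U\times\mathcal T_U$.

Summing over $(a',t')$, the number of pairs with no miss in $\mathcal A\times\mathcal T$ is at most the sum of the corresponding numbers for the $2^{d_k}$ products $\mathcal A_U\times\mathcal T_U$. The induction hypothesis completes the proof. ∎

**Theorem 2.** Let $d_1,\dots,d_k\ge2$ be pairwise co-prime, with $k\ge2$. Suppose that for all $i<j$ the cycle set contains a regular cycle whose length is divisible by $d_id_j$. Then every exact formulation has size at least

$$2^{-k}d_1\cdots d_k-1.$$

*Proof.* Let $t(s)=(s\bmod d_i)_i$. By the Chinese remainder theorem, $t(s)$ takes all possible values. Fix $a$, let $z_i(s)$ be the indicator of $t_i(s)\notin a_i$, and write $Z=\sum_iz_i$. Then

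$$-(Z-1)^2=-1+\sum_iz_i-2\sum_{i<j}z_iz_j.\tag{2}$$

Each term on the right has a period dividing the length of a regular cycle. Hence (2) is the count of some real vector in $\mathbb R^M$. Adding a large multiple of the all-ones vector makes this vector nonnegative and increases its count by a constant $c_a>0$. After scaling by $R/c_a$ we obtain $\alpha^a\in\mathcal K_R$ with

$$R-y_{\alpha^a}(s)=\frac{R}{c_a}\big(Z(a,t(s))-1\big)^2.$$

If there is an exact formulation of size $S$, Lemma 1 writes the matrix $(Z-1)^2$ as a sum of $S+1$ nonnegative terms $f_w(a)g_w(t)$. The support of each term is an admissible product, since the matrix vanishes where $Z=1$. Together the supports cover all $\prod_i d_i2^{d_i-1}$ pairs with no miss. Lemma 2 gives $S+1\ge\prod_i(d_i/2)$. ∎

**Corollary 1.** For $n\ge9$, the least size $S_n$ of an exact formulation for the timer system satisfies

$$2^{-\pi(\sqrt n)}\Lambda(\sqrt n)-1\ \le\ S_n\ \le\ n^2\Lambda(\sqrt n)+n^2.$$

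In particular, $\ln S_n\sim\sqrt n$.

*Proof.* For each prime up to $\sqrt n$, take its largest power not exceeding $\sqrt n$ as one of the $d_i$. Then $k=\pi(\sqrt n)$, $\prod_id_i=\Lambda(\sqrt n)$ and $d_id_j\le n$. Apply Theorems 1 and 2, noting that $M\le n^2$. ∎

**Remark 1.** The argument also applies to the *pairwise marginal polytope*, the set of all one- and two-variable marginals of probability distributions on $[d_1]\times\dots\times[d_k]$. By (2), $(Z-1)^2$ lists the vertex values of affine functions that are nonnegative on this polytope. Every linear extended formulation of it therefore has at least $2^{-k}\prod_id_i-1$ inequalities. Listing the joint distribution takes $\prod_id_i$, which is thus optimal up to a power $1-o(1)$ as $\min_id_i\to\infty$.

### B. Nearly Exact Formulations and Integer Assignments

Lemma 2 relies on exact zeros, and these disappear when the formulation has any margin. The next lemma tolerates a margin.

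**Lemma 3.** Let $\gamma\ge0$, and let $\Phi(a,t)\ge0$ satisfy $\Phi=1$ where $Z=0$ and $\Phi\le\gamma$ where $Z=1$. For every $\eta\in(0,1)$,

$$\ln\operatorname{rk}_+\Phi\ \ge\ (1-\eta-8\gamma)\sum_i\ln d_i-k\ln(32/\eta).$$

**Theorem 3.** Every $(1+1/n)$-conservative formulation for the timer system has size at least $e^{(1-o(1))\sqrt n}$.

*Proof.* Take the $d_i$ from Corollary 1. For each $a$, realize the count $z_i$ on the cycle of length $d_i$, and the count $2(1-z_iz_j)$ on the cycle of length $d_id_j$. By (2), the joint count is $R_0-(Z-1)^2$ with $R_0=k^2-k+1$.

We may take $R=(1+1/n)R_0$, so that all these assignments are accepted. The matrix in Lemma 1 then contains $R_0/n+(Z-1)^2$. After division by $1+R_0/n$, this satisfies the hypothesis of Lemma 3 with $\gamma=k^2/n=O(1/\ln^2n)$. Choose $\eta=1/\ln n$. Then $\sum_i\ln d_i\sim\sqrt n$ and $k\ln(32/\eta)=o(\sqrt n)$. ∎

An integer program only needs the formulation to be correct at integer points. For large bounds $R$ this does not help.

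**Corollary 2.** Consider the timer system and an integer $R\ge4n^3$. Every formulation whose accepted set $\mathcal K'$ lies in the nonnegative orthant and has the same integer points as $\mathcal K_R$ has size at least $e^{(1-o(1))\sqrt n}$.

*Proof.* A point of $\mathcal K_{R-n}$ is a convex combination of its coordinatewise roundings. Rounding raises the count of each of the $n$ cycles by less than one. Hence $\mathcal K_{R-n}\subset\mathcal K'$.

Next, $\mathcal K'$ contains $0$ and $R$ times each unit vector, and so contains every $v\ge0$ with $\|v\|_1\le R$. Put $\theta=n^2/R$. For $\alpha\in\mathcal K'$, the integer vector $\lceil(1-\theta)\alpha\rceil$ equals $(1-\theta)\alpha+\theta v$ for such a $v$, because $M\le n^2$. It therefore lies in $\mathcal K'$, and hence in $\mathcal K_R$. Counts are monotone in the assignment, so $\mathcal K'\subset\mathcal K_{R/(1-\theta)}$.

Finally,

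$$(1-\theta)(1-n/R)\ge\Big(1-\frac1{4n}\Big)^2\ge\frac1{1+1/n},$$

so Theorem 3 applies with the bound $R/(1-\theta)$. ∎

### C. Formulations of Polynomial Size

The conservative constraint in [1, Remark 2] bounds the count for each length separately and adds the bounds. It has $O(n^2)$ inequalities besides $\alpha\ge0$, and it is $n$-conservative.

Its loss can be almost this large. There are $n^{1-o(1)}$ pairwise disjoint residue classes with distinct moduli at most $n$ [16]. In the timer system, use one load for each class and let it be on exactly at the times in that class. The maximal joint count is $1$, while the sum of the separate bounds is $n^{1-o(1)}$.

No other constraint of polynomial size keeps the loss bounded.

**Theorem 4.** There is $c>0$ such that the following holds for all sufficiently large $n$. If $2\le\rho\le n^{c/\ln\ln n}$, every $\rho$-conservative formulation for the timer system has size at least

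$$\exp\big(n^{2c/\ln\rho}\big)\ \ge\ n^{\ln n}.$$

In particular, polynomial size requires $\rho>n^{c/\ln\ln n}$ for large $n$.

**Remark 2.** A constant loss does reduce the constant in the exponent. Divide the primes in $(n^{1/3},\sqrt n]$ into three groups, each with product $e^{(1/3+o(1))\sqrt n}$. A length at most $n$ has at most two prime factors in this range, so it avoids some group. Partition the cycles into three classes accordingly. For each class, $\Lambda(\sqrt n)$ divided by the product of the avoided group is separating. Applying (1) to each class, with three variable bounds that sum to $R$, gives a $3$-conservative formulation with at most $e^{(2/3+o(1))\sqrt n}$ inequalities besides $\alpha\ge0$.

## VI. Extension to Bounded Total Length

For a few long cycles, the number $M$ of assignment variables is a better parameter than the maximal length. The exponent then becomes a cube root, up to logarithmic factors. The same cube root appears in the running time of algorithms for unary automata [4], [17].

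**Theorem 5.**

1. For any cycles of total length $M\ge2$ and any $X$, there is an exact formulation of size $\exp(O((M\ln M)^{1/3}))$.
2. For infinitely many $M$ there are cycles of total length $M$, each with one transition in $X$, for which every exact formulation has size $\exp(\Omega(M^{1/3}/\ln^{5/3}M))$.

**Remark 3.** Let the transition system be the disjoint union of the cycles in part 2. It has $M$ states, an initial histogram is the same thing as an assignment, and the counting constraint holds forever exactly when the histogram lies in $\mathcal K_R$. The lower bound therefore applies to every linear program that takes a real initial histogram in its right-hand side, as the program of [1] does, and is feasible exactly for the solvable ones. Dropping the prefix-suffix form does not avoid it.

## VII. Examples

Consider the lengths $2,\dots,20$ used in [1]. Here $D=\Lambda(\sqrt{20})=12$, and the lengths $2,3,4,6,12$ contribute to $Y_0$. The remaining groups are as follows.

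| $p$ | Lengths | Inequalities $P_p$ | Variables $D_p$ |
|---|---|---|---|
| 2 | 8, 16 | 16 | 4 |
| 3 | 9, 18 | 18 | 6 |
| 5 | 5, 10, 15, 20 | 60 | 12 |
| 7 | 7, 14 | 14 | 2 |
| 11, 13, 17, 19 | $p$ | 60 in total | 4 in total |

With the 12 inequalities (1b), this gives 180 inequalities and 28 auxiliary variables. Table II shows the same computation for longer cycles. All three descriptions accept the same assignments.

**Table II. Inequalities per counting constraint for the lengths $2,\dots,n$, excluding $\alpha\ge0$.**

| $n$ | Common period | Co-prime splitting [1] | Formulation (1) |
|---|---|---|---|
| 20 | 232,792,560 | 5,100 | 180 |
| 50 | $3.1\cdot10^{21}$ | $1.1\cdot10^{12}$ | 2,095 |
| 100 | $7.0\cdot10^{40}$ | $1.9\cdot10^{22}$ | 41,084 |

## VIII. Conclusion

In the worst case, a joint counting constraint on cycles of length at most $n$ needs $e^{(1+o(1))\sqrt n}$ linear inequalities besides sign constraints. This size is attained by fixing the time modulo $\operatorname{lcm}(1,\dots,\lfloor\sqrt n\rfloor)$ and then splitting over the primes. A relative margin of $1/n$ does not change the exponent.

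Two gaps remain. The best worst-case factor achievable in polynomial size lies between $n^{\Omega(1/\log\log n)}$ and $n$, and the two exponents in Theorem 5 differ by a polylogarithmic factor.

## Appendix: Proofs

The proof of Lemma 3 reduces to the following statement about one coordinate.

**Lemma 4.** Let finitely many functions $f_w(b),g_w(t)\ge0$ be defined for $b\subset[d]$ and $t\in[d]$. Suppose that $\sum_wf_w(b)g_w(t)$ equals $1$ if $t\in b$, and is at most $\gamma$ otherwise. Let $(B,T)$ be uniform on the pairs with $t\in b$, and let $\Pr(\Pi=w\mid B,T)=f_w(B)g_w(T)$. Then, for $\eta\in(0,1)$,

$$(1-\eta)I(T;\Pi\mid B)+\eta I(B;\Pi\mid T)\ \ge\ (1-\eta-8\gamma)\ln d-\ln(32/\eta).$$

*Proof.* There are $d2^{d-1}$ pairs with $t\in b$, and equally many with $t\notin b$. Put $\nu=1/(d2^{d-1})$ and

$$h_w=\nu\sum_{t\in b}f_w(b)g_w(t),\qquad e_w=\nu\sum_{t\notin b}f_w(b)g_w(t),$$

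where the sums run over pairs $(b,t)$. Then

$$h_w=\Pr(\Pi=w),\qquad\sum_we_w\le\gamma,\qquad\nu\|f_w\|_1\|g_w\|_1=h_w+e_w.$$

Given $\Pi$, draw $B'$ from the conditional law of $B$, independently of $T$. If $h_w>0$, then

$$\Pr(B'=b\mid\Pi=w)\le\frac{\nu f_w(b)\|g_w\|_1}{h_w},\qquad\Pr(T=t\mid\Pi=w)\le\frac{\nu g_w(t)\|f_w\|_1}{h_w}.$$

Hence $\Pr(T\notin B'\mid\Pi=w)\le e_w(h_w+e_w)/h_w^2$. This probability is therefore at most $2e_w/h_w$ when $e_w\le h_w$, and the same bound is trivial otherwise. Averaging gives $\Pr(T\notin B')\le2\gamma$.

Define

$$V_w=\{t:\Pr(t\in B\mid\Pi=w)\ge3/4\}.$$

Given $T\notin V_\Pi$, the event $T\notin B'$ has probability at least $1/4$. Thus $\Pr(T\notin V_\Pi)\le8\gamma$.

Put $\Delta=d\ln2-H(B\mid\Pi)\ge0$. A bit with mean at least $3/4$ has entropy at most $\ln2-1/8$. Subadditivity over the $d$ membership bits of $B$ gives $\mathbb E|V_\Pi|\le8\Delta$. By first revealing whether $T\in V_\Pi$ and then using Jensen's inequality, we get

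$$H(T\mid\Pi)\le\ln2+8\gamma\ln d+\ln(1+8\Delta).$$

We also have $H(T\mid B)=H(B,T)-H(B)\ge\ln(d/2)$ and $H(B\mid T)=(d-1)\ln2$. Since conditioning does not increase entropy,

$$I(T;\Pi\mid B)\ge(1-8\gamma)\ln d-2\ln2-\ln(1+8\Delta),$$

$$I(B;\Pi\mid T)\ge\Delta-\ln2.$$

The weighted sum in the lemma is therefore at least

$$(1-\eta-8\gamma)\ln d-2\ln2-\ln(1+8\Delta)+\eta\Delta.$$

The claim follows from $1+8\Delta\le(8/\eta)e^{\eta\Delta}$. ∎

*Proof of Lemma 3.* Write $\Phi=\sum_wf_wg_w$ with $\operatorname{rk}_+\Phi$ terms. Let $(A,T)$ be uniform on the pairs with no miss, so that the coordinate pairs $(A_i,T_i)$ are independent. Since $\Phi(A,T)=1$, we can define $\Pi$ by $\Pr(\Pi=w\mid A,T)=f_w(A)g_w(T)$.

For each $i$, toss an independent coin that selects $A_i$ with probability $1-\eta$ and $T_i$ with probability $\eta$. Let $G_i$ record the coin and the selected value. The coordinate pairs remain independent given $G=(G_i)_i$, so

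$$\ln\operatorname{rk}_+\Phi\ \ge\ I(A,T;\Pi\mid G)\ \ge\ \sum_iI(A_i,T_i;\Pi\mid G).$$

Writing $-i$ for the other coordinates, the $i$th term equals

$$(1-\eta)I(T_i;\Pi\mid A_i,G_{-i})+\eta I(A_i;\Pi\mid T_i,G_{-i}).\tag{3}$$

Condition on a value of $G_{-i}$. The pair $(A_i,T_i)$ keeps its uniform law and is independent of the other pairs. In every other coordinate one member of the pair is fixed. Hence $A_{-i}$ and $T_{-i}$ are independent of each other, and they have no miss.

For all $b\subset[d_i]$ and $t\in[d_i]$ define, under this conditioning,

$$\bar f_w(b)=\mathbb E f_w(b,A_{-i}),\qquad\bar g_w(t)=\mathbb E g_w(t,T_{-i}).$$

By independence,

$$\sum_w\bar f_w(b)\bar g_w(t)=\mathbb E\,\Phi\big((b,A_{-i}),(t,T_{-i})\big).$$

This equals $1$ if $t\in b$, and is at most $\gamma$ otherwise. Moreover, the conditional probability of $\Pi=w$ given $(A_i,T_i)$ is $\bar f_w(A_i)\bar g_w(T_i)$. So Lemma 4 applies for every value of $G_{-i}$, and (3) is at least $(1-\eta-8\gamma)\ln d_i-\ln(32/\eta)$. Summing over $i$ gives the result. ∎

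*Proof of Theorem 4.* A *cut function* on $\{0,1\}^m$ is a function $F(x)=\Pr(x_i\ne x_j)$, where the edge $\{i,j\}$ is drawn from some probability distribution. We use the Max-Cut lower bound of Kothari, Meka and Raghavendra [13] in its nonnegative rank form:

> There are constants $0<\theta_0<\theta_1<1$ and $0<\delta\le1$ such that, for all large $m$, the matrix $\theta_1-F(x)$ has nonnegative rank at least $2^{m^\delta}$. Its rows are the cut functions with $\max F\le\theta_0$, and its columns are the points $x\in\{0,1\}^m$.

We amplify this fixed gap by taking products.

*Parameters.* Put $\beta=(\theta_0+\theta_1)/(2\theta_0)>1$ and $r=\lceil\ln\rho/\ln\beta\rceil$. There is a constant $C$ with $r\le C\ln\rho$ for all $\rho\ge2$. Set

$$c=\frac{\delta}{32C},\qquad m=\lfloor n^{1/(8r)}\rfloor,\qquad\tau=n^{2c/\ln\rho}.$$

The hypothesis on $\rho$ gives $\tau\ge\ln^2n$. Also $m^\delta\ge\tau^2/2$. Hence $m\to\infty$, and $r\le m$ for large $n$.

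*Encoding a power of $F$.* Label the first $rm$ primes as $p_{h,i}$, with $h\in[r]$ and $i\in[m]$. Each is at most $(rm)^2\le m^4$. Let $x_h(s)\in\{0,1\}^m$ have $i$th coordinate $1$ exactly when $p_{h,i}$ divides $s$.

For a row $F$, expand $\prod_{h}F(x_h(s))$ over the edges. Each term is nonnegative and has a period that is a product of $2r$ of these primes, hence at most $m^{8r}\le n$. The product is therefore the count of an assignment in the timer system, and its maximum is at most $\theta_0^r$.

Take $R=\rho\theta_0^r$. A $\rho$-conservative formulation of size $S$ accepts all these assignments. For each $x$, choose $s$ with $x_h(s)=x$ for all $h$. By Lemma 1,

$$\operatorname{rk}_+\big(R-F(x)^r\big)\le S+1.\tag{4}$$

*Recovering $F$.* Put $d=\lceil4r/(\theta_1-\theta_0)\rceil$, $q_0=\lfloor\theta_1d\rfloor$ and $g(q)=\binom qr/\binom dr$. Since $q_0-r\ge\theta_1d-2r\ge d(\theta_0+\theta_1)/2$,

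$$g(q_0)\ge\Big(\frac{q_0-r}{d}\Big)^r\ge\beta^r\theta_0^r\ge R.$$

The sequence $g$ is convex, and $\lambda=d\,(g(q_0+1)-g(q_0))$ is positive. Its supporting line at $q_0$, together with $q_0/d\le\theta_1$, gives

$$g(q)-R+\lambda(\theta_1-q/d)\ge0\qquad\text{for }q=0,\dots,d.\tag{5}$$

Draw $d$ independent edges from the distribution defining $F$, and let $q$ be the number cut by $x$. Then $\mathbb E\,q/d=F(x)$ and $\mathbb E\,g(q)=F(x)^r$. For a fixed draw, the left side of (5) is a nonnegative function of at most $2d$ coordinates of $x$. It is thus a nonnegative combination of products of $2d$ factors of the form $x_i$ or $1-x_i$. There are at most $(2m)^{2d}$ such products. Taking expectations,

$$\operatorname{rk}_+\big(F(x)^r-R+\lambda(\theta_1-F(x))\big)\le(2m)^{2d}=m^{O(r)}=n^{O(1)}.\tag{6}$$

The matrices in (4) and (6) sum to $\lambda(\theta_1-F(x))$. Hence

$$S+1+n^{O(1)}\ge2^{m^\delta}\ge2^{\tau^2/2}.$$

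Since $\tau\ge\ln^2n$, this gives $S\ge e^\tau$ for large $n$. ∎

*Proof of Theorem 5.* For part 1, put $b=(M\ln M)^{1/3}$. Call a length *exceptional* if its factorization into powers of distinct primes has at least two factors above $b$. Such a length exceeds $b^2$, so there are at most $M/b^2$ of them. Let $D$ be the least common multiple of $\Lambda(b)$ and the exceptional lengths. Then $D$ is separating, and

$$\ln D\le O(b)+(M/b^2)\ln M=O(b).$$

Since $\sum_ph_p\le M$, formulation (1) has size at most $M+D(1+M)$.

For part 2 we use the theorem of Göös, Jain and Watson [14]: there are graphs of bounded degree, with arbitrarily large numbers $m$ of vertices, whose independent set polytopes have extension complexity $2^{\Omega(m/\ln m)}$. By [6], this complexity equals the nonnegative rank of the matrix of slacks of the facet inequalities at the vertices.

Take such a graph, with edge set $E$, and give vertex $i$ the $i$th prime $p_i=O(m\ln m)$. Use one cycle of length $p_i$ for each vertex and one of length $p_ip_j$ for each edge, each with a single transition in $X$. Then $m\le M=O(m^3\ln^2m)$. Let $x_i(s)$ indicate whether $p_i$ divides $s$. Every vector in $\{0,1\}^m$ occurs as $x(s)$.

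Apart from the $m$ inequalities $x_i\ge0$, every facet has the form $\sum_iv_ix_i\le1$ with $0\le v_i\le1$. For such a facet, realize the count

$$\sum_iv_ix_i(s)+\sum_{\{i,j\}\in E}\big(1-x_i(s)x_j(s)\big).$$

If both ends of an edge have value $1$, changing one of them to $0$ does not decrease this expression. Its maximum is therefore attained at an independent set, and is at most $R=1+|E|$. At an independent set, $R$ minus the count equals the facet slack $1-\sum_iv_ix_i$.

By Lemma 1, an exact formulation of size $S$ gives these rows of the slack matrix nonnegative rank at most $S+1$. The remaining rows add at most $m$. Thus $S+1+m\ge2^{\Omega(m/\ln m)}$, and $m/\ln m=\Omega(M^{1/3}/\ln^{5/3}M)$. ∎
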